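# Streaming Algorithms and Lower Bounds for Maximizing Monotone Submodular Functions under Many Knapsack Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

We study single-pass maximization of a monotone submodular function when the items are divided into many groups, each with its own knapsack, and the space is nearly linear in the largest size of a feasible set. For unit sizes, the best ratio is known to be $0.3178\ldots$. For a single knapsack, sizes are known not to affect the best ratio. We prove that with many knapsacks they do: no algorithm beats $0.2529\ldots$, even if at most two items fit in each knapsack. We also give a $0.17$-approximation algorithm, and show that the best ratio returns to $0.3178\ldots$ if each knapsack may overflow by one item.

The lower bound comes from a general reduction, which also yields a family of exact thresholds. If each group has an arbitrary downward-closed constraint admitting at most $r$ items, for a fixed $r$, the best ratio is $\max_{y>0}(1-e^{-y})/(1+ry)$.

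## 1 Introduction

Let $f:2^E\to\mathbb R_+$, and write $f(e\mid S)=f(S\cup\{e\})-f(S)$. The function is *monotone* if these marginal returns are nonnegative, and *submodular* if $f(e\mid S)\ge f(e\mid T)$ whenever $S\subseteq T$ and $e\notin T$. Such functions measure, for example, the reach of advertisements or the coverage of a summary. Often there is a separate budget for each advertiser or topic. We are then given a partition $E=E_1\cup\dots\cup E_m$ into *groups*, sizes $c:E\to\mathbb N$, and capacities $K_1,\dots,K_m$, and the task is to

$$\text{maximize } f(S)\quad\text{subject to}\quad c(S\cap E_i)\le K_i\quad(i=1,\dots,m).\tag{1}$$

The items arrive once, in an order fixed by an adversary. An algorithm has a value oracle and knows a bound $k$ on the number of items in a feasible set, such as $\sum_iK_i$. It may be randomized, in which case its ratio is measured in expectation. We assume without loss of generality that $f(\emptyset)=0$ and that every single item is feasible.

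A basic question is whether sizes make streaming harder. Huang, Kakimura, and Yoshida [11] studied the case $m=1$. They located the difficulty in what they call a *bad* item, a valuable item whose addition would overflow the knapsack, and obtained the ratio $4/11-\varepsilon$. This was raised to $2/5-\varepsilon$ in [10], and recently to $1/2-\varepsilon$ by Hajiaghayi, Mittal, and Monemizadeh [9]. Since $1/2$ is also the threshold for unit sizes [1, 8], bad items cost nothing when $m=1$. For unbounded $m$ and unit sizes, (1) is a partition matroid constraint, and the threshold is $0.3178\ldots$ [3, 7, 9].

We show that for unbounded $m$, bad items are a real obstacle. For $L>0$, define

$$\rho(L)=\max_{y>0}\frac{1-e^{-y}}{1+Ly}.$$

The maximizer $y=y(L)$ satisfies

$$e^y=1+y+1/L,\qquad \rho(L)=\frac{e^{-y}}L=\frac1{1+L+Ly}.\tag{2}$$

We have $\rho(1)=0.3178\ldots$, $\rho(3/2)=0.2529\ldots$, and $\rho(2)=0.2120\ldots$. We call a ratio *unattainable* if, for some constant $\alpha>0$, no single-pass algorithm with $k^{1+\alpha}$ bits of memory achieves it, whatever its running time.

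**Theorem 1.1.** *Let $\varepsilon>0$. The following hold for problem (1).*

1. *The ratio $\rho(3/2)+\varepsilon$ is unattainable, even if all capacities equal a constant $K=K(\varepsilon)$ and all sizes lie strictly between $K/3$ and $2K/3$.*
2. *There is a single-pass $0.17$-approximation algorithm.*
3. *Suppose that the output need only become feasible after one item is removed from each group. Then a single pass achieves $\rho(1)-\varepsilon$ times the optimum of (1), and $\rho(1)+\varepsilon$ is unattainable.*

To our knowledge, part 1 is the first separation in this setting between knapsack constraints and their unit-size counterparts for monotone objectives. We do not close the gap between parts 1 and 2. We do determine the exact threshold for arbitrary constraints on a bounded number of items per group.

**Theorem 1.2.** *Fix $r\in\mathbb N$ and $\varepsilon>0$. Suppose that each group has an arbitrary downward-closed constraint admitting at most $r$ items. Then a single pass achieves $\rho(r)-\varepsilon$, and $\rho(r)+\varepsilon$ is unattainable. For $r=2$, the lower bound holds even if each group's constraint is a knapsack together with a limit of one red item, as in [11, Section 5].*

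The case $r=1$ is the theorem of [3, 7, 9]. For every $r$, our optimal algorithm outputs at most *one* item per group. Thus, in the worst case, a streaming algorithm gains nothing from the permission to combine items. Offline, $1-1/e$ is achievable for every fixed $r$, by treating the feasible subsets of each group as elements of a partition matroid [2].

The same proof gives the following. It contrasts with the ratio $1/2$ known for $f(S)=|S|$ [5].

**Corollary 1.3.** *If the items are intervals on a line and a solution must be pairwise disjoint, then every positive constant ratio is unattainable.*

Our algorithms run in polynomial time and store $O(k\varepsilon^{-2}\log(k/\varepsilon))$ items and numbers. Our lower bounds hold for weighted coverage functions on $k^{O(1)}$ possible items, even if the function is known in advance.

**Our Technique** Imagine that a knapsack is offered items of sizes $K/2+\delta$ for decreasing values of $\delta$. At a random moment this search stops, and an item that exactly complements the last offer arrives. Every earlier offer is slightly too large to fit with it. The search can be repeated in ever smaller windows of sizes, so that these earlier offers fit with nothing at all.

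For an additive objective this is harmless, since one can remember the last offer. We make it harmful by replacing each offer with many items, one of which is special and can be recognized only later. The ordinary items at the last offers of all knapsacks overlap heavily, while the special ones do not. Hence an algorithm effectively chooses between one large item and two small ones, whereas the optimum takes one of each. This gives the factor $3/2$.

We build on the matroid lower bound of [9]. Sellers and buyers, keys that are disclosed late, and the charging by slopes all come from that paper, as does the random process in Appendix A, which we reprove in the form we need. Section 3 turns these ideas into a reduction for arbitrary constraints on the groups, with a polynomial gap in memory. Section 4 contains the main new step, a transformation that inserts the searches and makes their last offers worthless. Section 2 gives the algorithms.

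**Related Work** For $d$ overlapping knapsacks, the single-pass ratios of [13, 14] decay like $1/d$. Chan et al. [4] give online algorithms whose ratio depends on the number of constraints per item rather than on $d$, provided that sizes are bounded away from the capacities. For non-monotone objectives, [9] separates a knapsack from a cardinality constraint, using polynomially bounded queries and sizes of very high precision. We need neither restriction.

Our algorithms combine the fractional acceptance of [3, 7] with exponential prices in the style of [6]. Hidden coordinates appear in streaming lower bounds for matchings [12], and our slices in Section 3.2 are in the spirit of [8]. Shrinking windows are familiar from lower bounds for online packing and interval selection; see, e.g., [5].

**Notation** We write $[n]=\{1,\dots,n\}$, and OPT denotes an optimal solution. For $x\in[0,1]^E$, let $F(x)$ be the expected value of $f$ on a set containing each $e$ independently with probability $x_e$. We use the following form of pipage rounding [2].

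**Proposition 1.4.** *Let $X\subseteq E$, and let $s(e)>0$ for $e\in X$. Without consulting $f$ or the other coordinates, one can randomly change the coordinates of $x$ in $X$ so that $\sum_{e\in X}s(e)x_e$ is preserved, at most one of them is fractional, and $F$ does not decrease in expectation.*

Indeed, $F$ is convex in the direction $\mathbf 1_e/s(e)-\mathbf 1_{e'}/s(e')$. While two coordinates are fractional, move to a random endpoint of the corresponding segment, preserving the mean.

## 2 Single-Pass Approximation Algorithms

All our algorithms use one procedure. The items are divided into *pools*. Each pool has a parameter $L\ge1$, and each of its items has a *load* $s(e)\in(0,L]$. The total load $l$ of OPT in the pool must be at most $L$. Constants in $O(\cdot)$ may depend on the largest $L$, and $1/\varepsilon$ is a large integer.

### 2.1 Fractional Thresholding with an Approximate Optimal Value

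Suppose that we know $v$ with $f(\mathrm{OPT})\le v\le2f(\mathrm{OPT})$. The procedure assigns each item a weight $w_e$ and an accepted amount $a_e$. For a pool, let $y=y(L)$ and define

$$A(z)=\sum_{e:\ w_e/s(e)\ge z}s(e)a_e,\qquad h(x)=\frac{e^{y\min\{x,1\}}-1}{y},\qquad \pi(d)=\int_0^dh(A(z))\,dz,$$

where the sum is over the items of the pool.

**Algorithm 1** PoolThresholding$(\varepsilon,v)$

1. Set $a:=0$.
2. For each arriving item $e$, as long as $\sum_{e'}w_{e'}a_{e'}<v$:
   - Skip $e$ if $f(e)<\varepsilon v/k$.
   - Let $w_e$ estimate $F(a+\mathbf 1_e)-F(a)$ to within $\varepsilon^2v/k$. Skip $e$ if $w_e<\varepsilon v/k$.
   - Put $d:=w_e/s(e)$. Let $a_e$ be the largest multiple of $\varepsilon$ in $(0,1]$ after whose addition $\pi(d)\le d$ holds in the pool of $e$, or $0$ if there is none.
3. In each pool, return the vector $0\le x\le a$ that maximizes $\sum w_ex_e$ subject to $\sum s(e)x_e\le1$.

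For a pool, put

$$W=\int_0^\infty A(z)\,dz,\qquad V=\int_0^\infty\min\{A(z),1\}\,dz,\qquad P=\int_0^\infty h(A(z))\,dz.$$

Then $W=\sum w_ea_e$. Also $V=\sum w_ex_e$, since $x$ takes the items in order of decreasing density.

**Lemma 2.1.** *For $0\le l\le L$, we have $W+lP\le(1+Ly+l)V$.*

*Proof.* Add the accepted load of an item of density $d$ continuously. Throughout, $\pi(d)\le d$. By (2), the quantity $e^yV-W/L-P$ changes at the rate

$$\int_0^d\bigl(1+y-e^{y\min\{A(z),1\}}\bigr)dz=y\,(d-\pi(d))\ge0.$$

Hence $W+LP\le(1+Ly+L)V$. Since $h(x)\ge\min\{x,1\}$, we have $P\ge V$, and the claim follows. □

**Lemma 2.2.** *If all estimates have the stated accuracy, the following hold.*

1. *$F(x')\ge(1-\varepsilon)\sum_ew_ex'_e$ for every $0\le x'\le a$.*
2. *$(1-O(\varepsilon))f(\mathrm{OPT})\le\sum_{\text{pools}}(1+Ly+l)V$, where $l$ is the load of OPT in the pool.*

*Proof.* Let $w_e^*$ be the number estimated by $w_e$. For accepted items, $|w_e^*-w_e|\le\varepsilon w_e$. Raising the coordinates in order of arrival gives $F(a)=\sum w_e^*a_e$. By submodularity, it also gives $F(x')\ge\sum w_e^*x'_e$. This proves part 1.

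If the loop stops early, then $f(\mathrm{OPT})\le v\le\sum W$, and Lemma 2.1 gives part 2. Otherwise, monotonicity and submodularity give

$$f(\mathrm{OPT})\le F(a)+\sum_{o\in\mathrm{OPT}:\ a_o<1}w_o^*.$$

The skipped items contribute at most $2\varepsilon v$. For any other $o$ in the sum, raising $a_o$ by $\varepsilon$ would have violated $\pi(d)\le d$. As $h$ is $e^y$-Lipschitz, we get $d\le P+e^yL\varepsilon d$, and so $w_o^*\le(1+O(\varepsilon))s(o)P$. Now apply Lemma 2.1. □

### 2.2 Dynamic Updates and Rounding

We remove the knowledge of $v$ as in [1, 11]. Let $f_{\max}$ be the largest singleton value seen so far, including the current item. Keep one run for each power of two in $[f_{\max},kf_{\max}/\varepsilon]$. A run skips every item until its value $v$ enters this range, and the correct run never leaves it. At the end, round every run and return the best set.

Each accepted item adds at least $\varepsilon^2v/k$ to $\sum w_ea_e$, so a run stores $O(k/\varepsilon^2)$ items. For the $t$-th item, $O(k^2\varepsilon^{-4}\log(t/\varepsilon))$ samples give the required accuracy with failure probability at most $\varepsilon/(2t^2)$. This remains true if estimates are rounded to multiples of $\varepsilon^2v/(2k)$. Thus Lemma 2.2 holds for the correct run with probability at least $1-\varepsilon$. Below, we rescale $\varepsilon$ as needed.

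*Algorithm for Theorem 1.2.* Make each group a pool with $s(e)=1$ and $L=r$. By Lemma 2.2 and (2), $F(x)\ge(\rho(r)-O(\varepsilon))f(\mathrm{OPT})$. Apply Proposition 1.4 to each group and round up. At most one item per group remains. □

*Algorithm for Theorem 1.1(3).* Proceed in the same way with $s(e)=c(e)/K_i$ and $L=1$. In each group, removing the item that was rounded up restores feasibility. □

*Proof of Theorem 1.1(2).* Split group $i$ into two pools.

- The *large* items, with $c(e)>K_i/2$, have $s(e)=L=14/5$. Here $1+Ly<3.08$.
- The *small* items have $s(e)=2c(e)/K_i$ and $L=2$. Here $1+Ly<2.72$.

Let $V_1$ and $V_2$ be the values of $V$ in these pools, and put $Z_i=\max\{V_2,\ V_1+\frac9{14}V_2\}$. If OPT has a large item in the group, its load in the small pool is at most $1$. The group then contributes at most $5.88V_1+3.72V_2\le5.88Z_i$ to the sum in Lemma 2.2. Otherwise it contributes at most

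$$3.08V_1+4.72V_2=3.08\bigl(V_1+\tfrac9{14}V_2\bigr)+2.74V_2\le5.82Z_i.$$

Since $1/5.88>0.17$, it suffices to find a feasible set of expected value at least $(1-\varepsilon)\sum_iZ_i$.

If $Z_i=V_2$, set the large coordinates of the group to zero and put $p_i=1$. Otherwise put $p_i=9/14$. Consider the experiment that independently keeps the entire small part of $x$ in group $i$ with probability $p_i$. By Lemma 2.2(1), the expected value of $F$ is at least $(1-\varepsilon)\sum_iZ_i$.

Apply Proposition 1.4 to each small pool and round up. This does not lower the expectation, and it yields a set $I_i$ of size at most $K_i/2+K_i/2$. Regard $I_i$ as one item with coordinate $p_i$; the objective remains monotone and submodular. The large coordinates sum to at most $5/14$, so each group now has total mass at most $1$. Applying Proposition 1.4 with unit loads and rounding up leaves, in each group, either $I_i$ or at most one large item. □

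## 3 A General Lower Bound from Markets

In this section we reduce streaming lower bounds to a finite calculation that involves no memory constraints.

### 3.1 Markets

A *scenario* is a uniformly random $\omega\in G^T$, where $G$ is a nontrivial finite abelian group. The symbol $\omega_t$ is revealed just after *date* $t$. A quantity is *known at date $t$* if it depends only on $\omega_{<t}$.

**Definition 3.1.** A *market* consists of finitely many buyers and sellers.

- A buyer $b$ has a *mass* $\mu_b>0$, a *due date* $\tau_b(\omega)\in[T]$, and a *slope* $\beta_b(\omega)\in[0,1]$.
- A seller $\sigma$ has a *weight* $v_t^\sigma\ge0$ known at each date $t$, and a set $O^\sigma(\omega)\subseteq[T]$ of *optimal dates*.

For every $t$ we require

$$Q_t:=\sum_\sigma\mathbb E\bigl[v_t^\sigma\,\mathbf 1(t\in O^\sigma)\bigr]\ \le\ M_t:=\sum_b\mu_b\Pr[\tau_b=t].$$

A *labelling* gives each seller a label known at each date. It also specifies a finite downward-closed family of *admissible* multisets of labels, such that the labels of $O^\sigma(\omega)$ are always admissible.

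For a knapsack, labels are sizes and the admissible multisets are those that fit.

The *average slope* at date $t$ takes the past of a buyer due at $t$ and continues it with the future of $\omega$:

$$\bar\beta_t(\omega)=\frac1{M_t}\sum_b\mu_b\,\mathbb E_{\omega'}\bigl[\mathbf 1(\tau_b(\omega')=t)\,\beta_b(\omega'_{<t},\omega_{\ge t})\bigr].$$

We set $\bar\beta_t=0$ if $M_t=0$. Let $g(\beta)=1-\beta+\beta\ln\beta$, with $g(0)=1$. This function is convex and takes values in $[0,1]$. Taking a tangent line gives

$$1-e^{-z}\le g(\beta)+\beta z\qquad(z\ge0).\tag{3}$$

Finally, define

$$Q=\sum_tQ_t,\qquad C=\sum_b\mu_b\,\mathbb E\,g(\beta_b),\qquad \Gamma=\sum_\sigma\mathbb E\max_I\sum_{t\in I}v_t^\sigma\bar\beta_t,$$

where $I$ ranges over the multisets of dates whose labels for $\sigma$ are admissible.

**Theorem 3.2.** *Fix a labelled market and $\varepsilon>0$. There is $\alpha>0$ such that, for infinitely many $m$, there are a weighted coverage function on $m^{O(1)}$ labelled items in $m$ groups, and a random stream of some of these items, with the following properties.*

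1. *The stream always contains a set of value at least $Q$ whose labels in each group form a sub-multiset of the labels of some $O^\sigma(\omega)$.*
2. *Every single-pass algorithm with $m^{1+\alpha}$ bits has expected value at most $C+\Gamma+\varepsilon$. Here an output counts as zero unless it is contained in the stream and is admissible in every group.*

### 3.2 The Instance

Let $n_0$ be the number of sellers, $v_{\max}$ the largest weight, and $r_0$ the largest size of an admissible multiset. Choose a large integer $p$, a small $\eta>0$, and an integer $H\ge2(T+1)/\eta$. These are constants. A further parameter $J$ tends to infinity.

**Keys and groups.** Draw independent uniform keys $\kappa_{t,j},\lambda_{t,i,j}\in[H]$ for $t\in[T]$, $i\in[p]$, and $j\in[J]$. A *position* is an array $u\in\mathcal U=G^{[T]\times[J]\times[H]}$. Its scenario is given by

$$\omega(u)_t=\sum_{j\in[J]}u(t,j,\kappa_{t,j}).$$

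For any fixed keys, a uniform position has a uniform scenario. There is one group for each triple $(\sigma,u,i)$ with $i\in[p]$, so $m=n_0|\mathcal U|p$.

**The set to be covered.** Let $\Xi$ be the probability space of independent bits $\xi(t,i,a)$ for $t\in[T]$, $i\in[p]$, and $a\in[H]$, where $\Pr[\xi(t,i,a)=1]=1/(p-i+1)$. Define the *slice*

$$Y_t(a_1,\dots,a_i)=\{\xi(t,i,a_i)=1\text{ and }\xi(t,i',a_{i'})=0\text{ for all }i'<i\}.$$

Every slice has measure $1/p$. The slices of the $p$ prefixes of a sequence $(a_1,\dots,a_p)$ partition $\Xi$.

For each triple $(b,u,j)$ there is a *cell*, which is a copy of $[0,1)\times\Xi$ with total weight $\mu_b/(|\mathcal U|J)$. The objective is the total weight covered.

We ignore dates with $M_t=0$. For every other date $t$, choose disjoint intervals $I_t(\sigma,\omega)\subseteq[0,1)$, one for each pair with $t\in O^\sigma(\omega)$, of length $v_t^\sigma(\omega)/(M_t|G|^T)$. Their total length is $Q_t/M_t\le1$.

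**Items.** A *description* is a tuple $(t,i,\sigma,u,\hat\kappa,\hat\lambda,\hat\omega)$, where $\hat\kappa,\hat\lambda$ are guesses of all keys and $\hat\omega$ is a scenario with $t\in O^\sigma(\hat\omega)$. An item is a description together with a *tag* in $[Z]$, where $Z=2r_0mH^{TJ(p+1)}$. The item belongs to group $(\sigma,u,i)$. Its label is that of $\sigma$ at date $t$ in $\hat\omega$.

The item covers one *piece* for every $j\in[J]$ and every pair $(b,\omega')$ with $\tau_b(\omega')=t$. To locate the piece, obtain $u'$ from $u$ by adding $\omega'_s-\hat\omega_s$ to the entry $(s,j,\hat\kappa_{s,j})$ for each $s\in[T]$. The piece is the subset

$$I_t(\sigma,\hat\omega)\times Y_t(\hat\lambda_{t,1,j},\dots,\hat\lambda_{t,i,j})$$

of cell $(b,u',j)$. For each $j$, the pieces of the item have total weight

$$\frac{v_t^\sigma(\hat\omega)}{|\mathcal U|\,pJ}\le\frac{n_0v_{\max}}{mJ}.\tag{4}$$

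This defines a weighted coverage function on $m^{O(1)}$ items. It does not depend on the true keys.

**The stream.** Give every description an independent uniform tag. The stream proceeds in *steps* $(t,i)$, in lexicographic order. Step $(t,i)$ presents, in a fixed order and with their tags, all descriptions beginning with $(t,i)$ that agree with the past. This means that $\hat\kappa$ agrees with $\kappa$ before date $t$, that $\hat\lambda$ agrees with $\lambda$ before step $(t,i)$, and that $\hat\omega_{<t}=\omega(u)_{<t}$.

### 3.3 Analysis

An item of step $(t,i)$ is *right at $j$* if $\hat\lambda_{t,i,j}=\lambda_{t,i,j}$, or if $\hat\kappa_{s,j}=\kappa_{s,j}$ for some $s\ge t$. Otherwise its pieces for $j$ are called *wrong*. The item is *lucky* if it is right at more than $\eta J$ indices.

**Lemma 3.3.** *For an algorithm with $B$ bits of memory, the expected number of lucky items in a valid output is at most $Tp(B+1)e^{-\eta^2J/2}$.*

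*Proof.* Fix the algorithm's random bits, a step, the keys in its past, and the tags of all other steps. The descriptions presented in this step are now fixed. The memory state $z$ after the step depends only on their tags. The output depends only on $z$ and the remaining keys.

Let $\mathcal L_z$ consist of the items with one of these descriptions that occur, for some value of the remaining keys, in an output of size at most $r_0m$. This set does not depend on the tags of the step, and $|\mathcal L_z|\le Z/2$. Any $l$ given items all appear with probability at most $Z^{-l}$. So the probability that some $\mathcal L_z$ contains $l$ items of the stream is at most $2^{B-l}$. Hence, for the state actually reached, $\mathcal L_z$ contains at most $B+1$ stream items in expectation.

These items are independent of the remaining keys. Each is right at each $j$ independently, with probability at most $(T+1)/H\le\eta/2$. By Hoeffding's inequality, it is lucky with probability at most $e^{-\eta^2J/2}$. Summing over the steps proves the lemma. □

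**Lemma 3.4.** *For all values of the keys, the wrong pieces of any valid output cover weight at most $C+\frac p{p-1}\Gamma$.*

*Proof.* Fix a cell $(b,u',j)$ and a point $x\in[0,1)$. Suppose that $N$ wrong pieces in this cell have an interval containing $x$. Let $R_t$ be the first $i$ with $\xi(t,i,\lambda_{t,i,j})=1$. The variables $R_t$ are independent and uniform on $[p]$.

The slice of a wrong piece has the form $\{R_t\ge i,\ \xi(t,i,a)=1\}$ with $a\ne\lambda_{t,i,j}$. Given all $R_t$, the slices of distinct triples $(t,i,a)$ are independent. Taking the product over the distinct triples that occur, the uncovered part of $\Xi$ has measure

$$\mathbb E\prod\Bigl(1-\frac{\mathbf 1(R_t\ge i)}{p-i+1}\Bigr)\ge\Bigl(1-\frac1p\Bigr)^N\ge e^{-N/(p-1)}.$$

The first inequality is Harris's inequality, since the factors are nonnegative and nonincreasing in the $R_t$.

Apply (3) with $\beta=\beta_b(\omega(u'))$ and integrate over $x$. The covered fraction of the cell is at most $g(\beta)$ plus $\frac p{p-1}\beta$ times the total measure of its wrong pieces. Over all cells, the terms $g(\beta)$ contribute $C$.

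Now consider a wrong piece for $(b,\omega')$ of an item with date $t$ and position $u$. The item guesses $\kappa_{s,j}$ correctly for $s<t$ and incorrectly for $s\ge t$. Therefore

$$\omega(u')=(\omega'_{<t},\ \omega(u)_{\ge t}).$$

The weights of the item's wrong pieces, each multiplied by the slope of its cell, thus sum to at most

$$\frac{v_t^\sigma(\omega(u))\,\bar\beta_t(\omega(u))}{|\mathcal U|\,p}.$$

Here we used that weights are known at date $t$. Labels are also known at date $t$, so the dates chosen in each group have admissible labels in $\omega(u)$. Summing over the groups gives at most $\Gamma$. □

*Proof of Theorem 3.2.* For part 1, take in group $(\sigma,u,i)$, for each $t\in O^\sigma(\omega(u))$, the item with the true keys and $\hat\omega=\omega(u)$.

Consider a cell $(b,u',j)$, and put $\omega'=\omega(u')$ and $t=\tau_b(\omega')$. For every $(\sigma,\hat\omega)$ with $t\in O^\sigma(\hat\omega)$, undoing the shift in the definition of a piece gives a position $u$ with $\omega(u)=\hat\omega$. The $p$ items chosen for $(\sigma,u)$ at date $t$ cover all of $I_t(\sigma,\hat\omega)\times\Xi$ in this cell. So a fraction $Q_t/M_t$ of the cell is covered. The cells due at $t$ have total weight $M_t$, and hence the value is at least $Q$.

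For part 2, separate the wrong pieces, the other pieces of items that are not lucky, and the lucky items. By (4) and Lemmas 3.3 and 3.4, the expected value is at most

$$C+\frac p{p-1}\Gamma+\eta r_0n_0v_{\max}+\frac{n_0v_{\max}}m\,Tp(B+1)e^{-\eta^2J/2}.$$

Choose $p$ and $\eta$ so that the first three terms sum to at most $C+\Gamma+\varepsilon/2$. Since $\log m=\Theta(J)$, there is $\alpha>0$ for which the last term tends to zero when $B\le m^{1+\alpha}$. □

## 4 Lower Bounds for Knapsacks and Groups of Bounded Rank

We start from a market in which each seller has one optimal date. For $L=1$, the next lemma is the calculation behind the matroid lower bound of [9]. A proof for every $L$ is given in Appendix A.

**Lemma 4.1.** *For all $L,\varepsilon>0$, there is a market with $Q>0$ and $|O^\sigma(\omega)|=1$ for all $\sigma,\omega$, such that*

$$C+\Gamma_1/L\le(\rho(L)+\varepsilon)Q,\qquad\text{where }\ \Gamma_1=\sum_\sigma\mathbb E\max_tv_t^\sigma\bar\beta_t.$$

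### 4.1 Inserting Searches

Fix $w_1,\dots,w_r>0$, and put $L=\sum_aw_a$. Consider the dates $(t,a,\nu)\in[T]\times[r]\times[N]$ in lexicographic order. The dates with a common $t$ form a *round*, and those with a common $(t,a)$ form a *search*.

A coin is revealed after each date. In a search, the date of the first successful coin is the *winner*, and the earlier dates are *losers*. If no coin succeeds, all its dates are losers.

**Definition 4.2.** Suppose that each date has a label depending only on earlier coins, and that a family of admissible multisets is given. This labelling is *blocking* if the following hold for every outcome of the coins.

1. The labels of the winners of any one round are admissible.
2. In every multiset of dates with admissible labels, the sum of $w_a$ over the losers $(t,a,\nu)$ is at most $1$.

Condition 2 places no restriction on winners. The next lemma shows that none is needed.

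**Lemma 4.3.** *Suppose that a blocking labelling is given for all $T$ and $N$. For every $\varepsilon>0$, there is a market carrying one of these labellings with $Q>0$ and $C+\Gamma\le(\rho(L)+\varepsilon)Q$.*

*Proof.* Take the market of Lemma 4.1 with $\varepsilon/2$, and replace each date $t$ by a round. The coins succeed independently with probability $\chi$, where $1/\chi$ is an integer. The old symbol $\omega_t$ is revealed at the end of round $t$. Formally, the new symbols lie in $G\times\mathbb Z_{1/\chi}$, and unneeded components are ignored. Primes denote the new market.

Seller $\sigma$ has weight $w_av_t^\sigma$ at date $(t,a,\nu)$ if no earlier coin of the search has succeeded, and weight $0$ otherwise. Its optimal dates are the winners of the round that replaces its old optimal date.

Each buyer $b$ is replaced by buyers $(b,a,\nu)$, with mass $\mu_bw_a\chi(1-\chi)^{\nu-1}$ and due date $(\tau_b(\omega),a,\nu)$. The slope of $(b,a,\nu)$ is $0$ if any of the $T$ coins at the dates $(1,a,\nu),\dots,(T,a,\nu)$ succeeds. Otherwise it is $\beta_b(\omega)$.

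At date $(t,a,\nu)$, both $Q_t$ and $M_t$ are multiplied by $w_a\chi(1-\chi)^{\nu-1}$. So this is a market, and

$$Q'=L\bigl(1-(1-\chi)^N\bigr)Q,\qquad C'\le L\Bigl(C+\chi T\sum_b\mu_b\Bigr).$$

We have $\bar\beta'_{(t,a,\nu)}\le\bar\beta_t$ in every scenario. Moreover, the coin of a date belongs to the future of that date. If the date is a winner, every buyer in the average therefore has slope $0$, and $\bar\beta'_{(t,a,\nu)}=0$.

Thus only losers contribute to $\Gamma'$, each at most $w_a\max_tv_t^\sigma\bar\beta_t$. Condition 2 gives $\Gamma'\le\Gamma_1$. Taking first $\chi$ small and then $N$ large, we obtain

$$\frac{C'+\Gamma'}{Q'}\le\frac{LC+\Gamma_1}{LQ}+\frac\varepsilon2\le\rho(L)+\varepsilon.\qquad\square$$

In all applications below, $k=O(m)$. By Theorem 3.2 and Lemma 4.3, a blocking labelling therefore makes $\rho(L)+\varepsilon$ unattainable for every $\varepsilon>0$.

### 4.2 Choosing the Labels

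Number the searches $s=1,\dots,rT$, and write a date as $(s,\nu)$. Let $\nu_s$ be the index of the winner of search $s$, or $N+1$ if it has none. Put $\delta_0=0$ and

$$\delta(s,\nu)=\delta_{s-1}+(N+2-\nu)(N+2)^{rT-s},\qquad \delta_s=\delta(s,\nu_s).$$

The number $\delta(s,\nu)$ is known at date $(s,\nu)$ and is less than $(N+2)^{rT}$. All searches after $s$ together add less than $(N+2)^{rT-s}$. Hence

$$\delta_0<\delta_1<\dots<\delta_{rT}<\delta(s,\nu)\qquad\text{for every loser }(s,\nu).\tag{5}$$

*Proof of Theorem 1.1(1).* Let $r=2$, $w_1=1$, $w_2=1/2$, and $K=8(N+2)^{2T}$. The size at date $(s,\nu)$ is

$$K/2+\delta(s,\nu)\quad\text{if $s$ is odd},\qquad K/2-\delta_{s-1}\quad\text{if $s$ is even}.$$

All sizes lie between $3K/8$ and $5K/8$, so at most two items fit. The two winners of a round, when both exist, have total size $K$. By (5), a loser of an odd search fits with no other item. An admissible multiset thus contains either one such loser, or at most two losers of even searches. The labelling is blocking, with $L=3/2$. □

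*Lower bound in Theorem 1.1(3).* Use unit sizes and capacity $r$, and let the multisets of at most $r+1$ items be admissible. With $w_a=1/(r+1)$ for all $a$, the labelling is blocking and $L=r/(r+1)$. The solution in Theorem 3.2(1) uses at most $r$ items per group, so it is feasible for (1). Since $\rho$ is continuous, the claim follows by taking $r$ large. □

*Lower bound in Theorem 1.2.* Let $w_a=1$ for all $a$. Label date $(s,\nu)$ with the interval $[\delta_{s-1},\delta(s,\nu))$, and admit at most $r$ pairwise disjoint intervals. The winners have the disjoint labels $[\delta_{s-1},\delta_s)$. By (5), the label of every loser contains $\delta_{rT}$. Hence the labelling is blocking, with $L=r$.

For the last assertion of the theorem, use the sizes from the proof of Theorem 1.1(1), and color the items of even searches red. An admissible multiset now contains at most one loser, so we may take $w_1=w_2=1$. □

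*Proof of Corollary 1.3.* The interval labelling remains blocking without the limit of $r$ items. Translate the groups to disjoint segments of one line, and note that $\rho(r)<1/r$. □

## A Proof of Lemma 4.1

The walk and the rule for making offers on returns follow [9]. The proof below is self-contained.

### A.1 A Buyer on an Infinite Walk

Fix a rational $\gamma>1$ and an integer $D\ge1$, and put $d=1-1/\gamma$. Let $(X_t)$ be a walk with independent increments, equal to $+1$ with probability $1/(\gamma+1)$ and to $-1$ otherwise. The increment $X_{t+1}-X_t$ is revealed after date $t$. Almost surely, the walk tends to $-\infty$. Define

$$S(t,t')=\max_{t\le s\le t'}X_s-X_t,\qquad S_t=S(t,\infty),\qquad \psi(j)=\max\{0,1-\gamma^{j-D}\}.$$

By the gambler's ruin formula, $\Pr[S_t\ge j]=\gamma^{-j}$.

A buyer makes an *offer* at its date of birth. After an offer at date $t$, let $t_1<t_2<\cdots$ be the later dates at which the walk equals $X_t-1$. There is at least one such *return*, and there are finitely many. Define $p_i$, which is known at date $t_i$, by

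$$\sum_{l\le i}p_l\,\psi(S(t_l,t_i))=\psi(S(t,t_i)+1).\tag{6}$$

This determines $p_i$, because its coefficient is $\psi(0)>0$.

We claim that $p_i\ge0$, that $\sum_{l\le i}p_l\le1$, and that $p_i=0$ if the right side of (6) is zero. This is clear for $i=1$. Passing from $i-1$ to $i$ replaces each old value of $\psi$ in (6) by its minimum with $\psi(S(t_{i-1},t_i))$. Since $\sum_{l<i}p_l\le1$, the old terms then sum to at most the new right side. So $p_i\ge0$, with equality if that side is zero. If it is positive, every value of $\psi$ on the left is at least as large, which gives $\sum_{l\le i}p_l\le1$.

The buyer makes its next offer at $t_i$ with probability $p_i$, and with the remaining probability it makes no further offer. To do so, it uses an independent private coin revealed just before $t_i$, with conditional probability $p_i/(1-\sum_{l<i}p_l)$. After the last return the walk stays below $X_t-1$. Thus (6) gives

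$$\sum_lp_l\,\psi(S_{t_l})=\psi(S_t+1).\tag{7}$$

An offer at $t$ is *live* if $S_t<D$. Let $\beta=\gamma^{-n}$, where $n$ is the number of live offers. Put

$$b_0=\mathbb E[\gamma^{S_t-D}\mathbf 1(S_t<D)]=Dd\gamma^{-D},\qquad a_0=\mathbb E\,\psi(S_t)=1-\gamma^{-D}-b_0.$$

**Lemma A.1.** *The following hold.*

1. *Given everything known at its date, an offer is the last one with probability $q=(\gamma-1)b_0/a_0$.*
2. *Suppose that an offer is made at $t$ after $A$ earlier offers. Given the entire walk and the coins revealed before date $t$, the expectation of $\beta$ is at most $\gamma^{-A+S_t-D}$, with equality if $S_t<D$.*
3. *$\mathbb E\,g(\beta)\le a_0^2/(a_0+b_0)$.*

*Proof.* (1) Take expectations in (7) and use the strong Markov property at the returns. This gives

$$(1-q)a_0=\mathbb E\,\psi(S_t+1)=a_0-(\gamma-1)b_0.$$

In particular, the number of offers is geometric.

(2) Fix the walk. For a buyer making an offer at $t$, let $\varphi_t=\mathbb E\gamma^{-n_t}$, where $n_t$ counts its live offers from $t$ on. Then

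$$\varphi_t=\gamma^{-\mathbf 1(S_t<D)}\Bigl(1-\sum_lp_l(1-\varphi_{t_l})\Bigr).$$

By (7), the numbers $1-\psi(S_t)$ satisfy the same recurrence. Iterating it $j$ times bounds the difference of the two solutions by the probability of at least $j$ further offers. This tends to zero for almost every walk. Hence $\varphi_t=\min\{1,\gamma^{S_t-D}\}$.

For consecutive offers at $t'<t''$, the claim after (6) gives $S(t',t'')<D$. Therefore $S_{t'}\le\max\{D-1,S_{t''}-1\}$. It follows that all but at most $\max\{0,S_t-D\}$ of the $A$ earlier offers are live. Multiplying their contribution by $\varphi_t$ proves part 2.

(3) We have $\mathbb E\beta=1-a_0$. Summing the equality in part 2 over the live offers gives

$$-\mathbb E[\beta\ln\beta]=\ln\gamma\sum_{A\ge0}\Bigl(\frac{1-q}\gamma\Bigr)^Ab_0=\frac{\ln\gamma}d\cdot\frac{a_0b_0}{a_0+b_0}.$$

The claim follows from $\ln\gamma\ge d$. □

Define

$$\theta=\gamma^{-D}q\sum_{A\ge0}\Bigl(\frac{1-q}\gamma\Bigr)^A=\frac{\gamma^{1-D}b_0}{a_0+b_0}.$$

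Let $\gamma\to1$ and $D\ln\gamma\to y=y(L)$, and write $\rho=\rho(L)$. By (2), we have $a_0\to\rho$, $b_0\to Ly\rho$, and $\gamma^{-D}\to L\rho$. Consequently

$$\frac{a_0^2}{a_0+b_0}+\frac\theta L\ \longrightarrow\ \frac\rho{1+Ly}+\frac{Ly\rho}{1+Ly}=\rho.\tag{8}$$

### A.2 The Finite Market

Fix $\gamma$ and $D$ so that the left side of (8) is at most $\rho(L)+\varepsilon/2$. We then choose large integers $\ell$, $\Lambda$, and $T$, in this order.

The symbol $\omega_t$ encodes the increment $X_{t+1}-X_t$ and an independent uniform residue modulo $R$. Here $R$ is a common denominator of the finitely many conditional probabilities used by buyers up to date $T+1$. Since $\gamma$ is rational, $\omega_t$ can be taken uniform on a finite abelian group.

**Buyers.** There is a buyer of mass $R^{-T}$ for each birth date $t_0\in[T-\Lambda]$ and each *pad* in $\mathbb Z_R^T$. Its first $T$ coins are the residues of the scenario plus its pad. Its due date is its last offer before $t_0+\Lambda$. Its slope is the expectation of $\beta$ given the first $T$ increments and coins. By the convexity of $g$,

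$$C\le T\,\frac{a_0^2}{a_0+b_0}.\tag{9}$$

**Sellers.** There is a seller for each birth date $t_0$ with $\Lambda<t_0\le T-2\Lambda$. Its weight is

$$v_t=\frac{\gamma^{\min\{X_t-X_{t_0},\,\ell\}}}{1+\ell d}\qquad(t_0\le t<t_0+\Lambda),$$

and zero at other dates. Its optimal date is the first date of maximum weight.

Since $\mathbb E\gamma^{\min\{S_{t_0},\ell\}}=1+\ell d$, the expected maximum weight of a seller is at most $1$, and tends to $1$ as $\Lambda\to\infty$. At any date at which a seller has positive weight, invariance under time shifts gives $Q_t\le1=M_t$. So this is a market, and $Q/T$ can be made arbitrarily close to $1$.

**Average slopes.** Fix such a date $t$, and consider the average defining $\bar\beta_t(\omega)$, with a uniformly random pad. The event $\tau_b(\omega')=t$ depends only on the walk and coins under $\omega'$, and these are independent of the pad. Hence, in the scenario $(\omega'_{<t},\omega_{\ge t})$, the coins revealed from date $t$ on are uniform and independent of that event and of the past.

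Extend the walk of $\omega$ by an independent infinite tail. It follows that $\bar\beta_t(\omega)=\mathbb E[\beta_t^\infty\mid\omega]$, where $\beta_t^\infty$ is the corresponding average of $\beta$ for this infinite future walk, with fresh future coins.

Let $\zeta$ be the probability that a buyer makes an offer at age $\Lambda$ or later. It tends to zero as $\Lambda\to\infty$. Among the buyers due at $t$, those whose true last offer is later have total mass $\zeta$. To the others we apply Lemma A.1(1) and (2), and sum over birth dates. A buyer makes an offer preceded by $A$ others with probability $(1-q)^A$. We obtain

$$\beta_t^\infty\le\min\{1,\ \zeta+\theta\gamma^{S_t}\}.$$

For $t\ge t_0$, we have $X_t-X_{t_0}+S_t\le S_{t_0}$. Choose an integer $\ell_0\ge0$ with $\theta\gamma^{\ell_0}\ge1$. Each seller then satisfies

$$\mathbb E\max_tv_t\bar\beta_t\le\frac{\zeta\gamma^\ell+\mathbb E\min\{\gamma^\ell,\theta\gamma^{S_{t_0}}\}}{1+\ell d}\le\frac{\zeta\gamma^\ell+\theta\,(1+(\ell+\ell_0)d)}{1+\ell d}.$$

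The right side is arbitrarily close to $\theta$ when first $\ell$ and then $\Lambda$ are large. There are fewer than $T$ sellers. Together with (8) and (9), this gives $C+\Gamma_1/L\le(\rho(L)+\varepsilon)Q$ for large $T$. □
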